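# Under SETH, Explaining SGD-Trained Matrix Factorization Is as Hard as Exhaustive Retraining in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a matrix factorization model can be explained by the training triples whose removal changes it most. Exhaustive retraining finds these triples exactly. Gradient rollback (Lawrence, Sztyler, and Niepert 2021) estimates their influence at almost no extra cost, with an error below a worst-case stability bound. We ask how much more a cheap method can guarantee.

We study inner-product factorization of rank $n^{o(1)}$ on at most $n$ triples. The model is trained on the squared loss from a Gaussian initialization of standard scale. Training uses stochastic gradient descent with nearly constant step sizes, in any order, for at least a polylogarithmic training time and at most $n^{o(1)}$ epochs. Under the randomized Strong Exponential Time Hypothesis (SETH), finding an explanation of fixed size $k$ takes time $n^{k+1-o(1)}$ in the worst case, which matches exhaustive retraining. This holds even if the explanation needs only an $n^{-0.49}$ fraction of the best influence. It also holds for influence estimates whose maximum error beats the constant answer zero by a factor $1-n^{-0.49}$. Without any complexity assumption, a method that answers from records stored with the triples and entities involved, as gradient rollback does, needs records of $n^{k/(k+1)-o(1)}$ bits to guarantee polynomially small error.

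## 1 Introduction

The influence of a training sample on a prediction is the change in that prediction when the model is retrained without the sample. Influential samples serve as explanations, and they help to locate faulty data. Computing all influences by retraining costs one training run per sample, which is prohibitive for recommender systems and knowledge bases.

Lawrence, Sztyler, and Niepert (2021) proposed *gradient rollback* (GR) to avoid this cost. GR stores with each training triple the sum of the updates it caused. To estimate influence, it subtracts this sum from the trained embeddings. It therefore needs a few vectors per triple, and one score evaluation for each triple adjacent to the prediction. The authors show that, for step sizes at most $c/t$, its expected error lies strictly below a stability bound adapted from Hardt, Recht, and Singer (2016).

The estimator that always answers zero has an error equal to the *actual* stability of the prediction. A natural next goal is therefore to beat the actual stability, or to find a triple of approximately maximal influence, while remaining much cheaper than retraining.

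We show that in the worst case both goals are out of reach, for inner-product factorization trained with nearly constant step sizes. Suppose that up to $\mathrm{adj}=n^{\nu}$ triples are adjacent to the prediction. Under randomized SETH, either goal takes time $\mathrm{adj}^k\, n^{1-o(1)}$ for explanations of size $k$ (Theorem 2). This is the cost of retraining once for every candidate. We also prove an unconditional polynomial lower bound on the record length of any method that stores its information as GR does (Theorem 3).

Both results come from datasets on which stochastic gradient descent (SGD) evaluates a Boolean formula whose input is the set of removed triples (Theorem 1). Only the data are chosen. The rank and hyperparameters are given, the initialization is random, and the order of the updates is arbitrary. Training takes almost linear time, and the computation survives the removal of any $k$ triples.

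## 2 Neural Matrix Factorization

There are $n$ entities, divided evenly into rows and columns. Each has an embedding in $\mathbb R^h$. A dataset $\mathcal D$ consists of at most $n$ triples $(s,r,o)$, where $s$ is a row, $o$ is a column, and $r\in[0,1]$ is a rating. The score of a pair $d=(s,o)$ under parameters $w$ is $\phi(w;d)=\langle\mathbf s,\mathbf o\rangle$. This is the two-dimensional case of the setting of Lawrence et al., or DistMult with its relation vector fixed to all ones.

An SGD step of size $\eta$ on the squared loss is

$$
(\mathbf s,\mathbf o)\leftarrow(\mathbf s+\eta e\,\mathbf o,\ \mathbf o+\eta e\,\mathbf s),\qquad e=r-\langle\mathbf s,\mathbf o\rangle. \tag{1}
$$

**Definition 1.** A *training regime* specifies a rank $h$, a number of epochs $E$, a step size $\alpha\in(0,1]$, and a variance $\sigma^2$. These are rational functions of $n$ in the sense that they take rational values, they are computable in time $n^{o(1)}$, and they satisfy

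$$
h,E\le n^{o(1)},\qquad \tau:=\alpha E\ge(h\log n)^{C_0},\qquad n^{-\log n}\le\sigma^2\le 2/n .
$$

Here $C_0$ is a large absolute constant. All coordinates are initialized independently from $\mathcal N(0,\sigma^2)$. Each epoch visits every triple once, in any fixed or random order, with any step sizes in $[\alpha/\log n,\alpha]$.

The Glorot variance $2/(n+h)$ is allowed. We fix an arbitrary regime and an integer $k\ge1$ throughout, and take $n$ large. SGD is analyzed in exact arithmetic.

**Example 1.** Our results also hold for the sigmoid cross-entropy with soft target $\mathrm{sigmoid}(r)$. By the mean value theorem, a step of size $\eta$ on this loss at a score in $[-1,1]$ is a step (1) of size between $\eta/6$ and $\eta/4$. Our constructions keep all scores in $[-1,1]$, and the proofs allow such state-dependent step sizes.

## 3 Lower Bounds for Explaining Matrix Factorization

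Let $w$ be the result of training on $\mathcal D$. Let $w_{-S}$ be the result of training on $\mathcal D-S$ from the same initialization. The influence of $S$ on a test pair $d$ is

$$
\Delta(S,d)=\phi(w;d)-\phi(w_{-S};d).
$$

A triple is *adjacent* to $d$ if it shares an entity with $d$. A *candidate* is a set of at most $k$ adjacent triples. The actual stability of the prediction is

$$
\Lambda=\max_{S\text{ candidate}}|\Delta(S,d)|.
$$

Two questions determine how far GR can be improved:

1. How much time is needed to find an influential set, or to estimate influences with error below $\Lambda$?
2. How much must be stored with a triple to estimate its influence without revisiting the data?

We first describe the datasets that answer both. All proofs are in the appendix.

### 3.1 Datasets That Evaluate Formulas

Let $K$ be a large absolute integer. For $\lambda=0,\dots,5$ put

$$
T_\lambda=R^{K\cdot10^{5-\lambda}},\qquad \rho_\lambda=T_\lambda/\tau,\qquad E_\lambda=\lceil R^3/(\alpha\rho_\lambda)\rceil,
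$$

where $R$ is the largest integer with $T_0^3\le\tau$. We choose $C_0$ so that $R\ge(h\log n)^{10}$. Note that $T_{\lambda-1}=T_\lambda^{10}$ and $E_0\le\dots\le E_5\le E$.

**Definition 2.** A *unit* $X$ of *level* $\lambda$ consists of a row, a column, and its *own triple*, which gives this pair the rating $\rho_\lambda$. Different units share no entities. Units of level 0 are *anchors*. A *wire* from $X$ to a unit $Y$ of higher level is a triple with rating 0 between the column of $X$ and the row of $Y$. Each unit has a designated *frame*, which is either empty or a set of $h-1$ anchors wired to it. A *network* is a dataset made of units and wires.

We write $u,v$ for the row and column embeddings of $X$. We put $\|X\|^2=|u|^2+|v|^2$, and let $m_X$ be the initial value of $\|X\|$.

An isolated unit grows exponentially until it fits its rating, and lower levels do so first. A grown unit then suppresses one direction in each unit to which it is wired. A unit suppressed in all $h$ directions stays small. Units thus behave like NOR gates. A frame suppresses $h-1$ directions permanently, so that a single further wire decides whether the unit grows.

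**Definition 3.** The *direction* $\theta_X$ of a unit is the normalization of $\bar P_X(u_0+v_0)$. Here $u_0,v_0$ are its initial embeddings, and $\bar P_X$ projects onto the orthogonal complement of the directions of its frame. A set of units is *well conditioned* if it is empty or the matrix of its directions has least singular value at least $1/R$. A *basis* is a well conditioned set of $h$ units. A unit is *regular* if its frame is well conditioned and

$$
|\bar P_X(u_0+v_0)|\ge\max\{m_X/R,\ e^{-R}\}.
$$

**Definition 4.** A *certificate* for a removed set $S$ is a pair of disjoint sets of units, On and Off, with the following properties. Only wires outside $S$ are counted.

- Every unit in Off has lost its own triple, or else it receives wires from a basis contained in On and from at most $R$ units outside Off.
- Every unit in On is regular, keeps its own triple and its frame wires, and has its frame in On. Its other neighbors are in Off, except that an anchor may have up to $R$ neighbors outside Off.

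A certificate may leave units unclassified. This will let us ignore the damaged parts of a network.

**Lemma 1.** *Suppose that $\sum_X m_X^2\le\tau^{-4}$ and that (On, Off) is a certificate for $S$. Train on the network without $S$, in any order and with any step sizes in $[\alpha/R,\alpha]$. Then every $X\in\mathrm{Off}$ satisfies $\|X\|\le Rm_X$ at all times. Every $X\in\mathrm{On}$ of level $\lambda$ satisfies, at all times $t$ from the end of epoch $E_\lambda$ on,*

$$
|u_t-c_t\theta_X|+|v_t-c_t\theta_X|\le\frac{\sqrt{\rho_\lambda}}{T_1}
\quad\text{for some }c_t\in\Big[\frac{\sqrt{\rho_\lambda}}{8R},\,3\sqrt{\rho_\lambda}\Big]. \tag{2}
$$

We use networks to evaluate monotone OR–AND–OR formulas.

**Definition 5.** A *formula* consists of variables, at most $\log^3n$ *clauses* (sets of variables), a list of *terms* (nonempty sets of clauses), and a list of *outputs* (sets of terms). Its *size* is the number of these objects plus the sum of the cardinalities of the sets. A set $V$ of variables *hits* a clause if it intersects it. It *satisfies* a term if it hits all clauses of the term.

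A *cell* consists of $k+1$ *bundles* of $h$ units each. Wiring to or from a cell means wiring to or from all its units. A *private frame* consists of $h-1$ new anchors that are wired to one unit only. The network of a formula is as follows.

| Level | Units | Frame | Further incoming wires |
|---|---|---|---|
| 0 | main anchors $A_1,\dots,A_h$, and all private anchors | empty | none |
| 1 | a selector $Z_i$ per variable $i$ | $A_1,\dots,A_{h-1}$ | from $A_h$ |
| 2 | a cell per clause $J$ | private | from $Z_i$ for $i\in J$ |
| 2 | a guard cell per main anchor $A_j$ | private | from $A_j$ |
| 3 | a cell per term | empty | from the cells of its clauses |
| 4 | a blocker cell per output | empty | from the cells of its terms |
| 5 | a unit $Y_l$ per output $l$ | empty | from blocker $l$ and all guards |

The wire from $A_h$ to $Z_i$ is the *switch* of variable $i$. The test pair $d_l$ consists of the row of $Y_l$ and the column of $A_h$. It is unrated, and all switches are adjacent to it. For a set $S$ of triples, let $V(S)$ be the set of variables $i$ such that $S$ contains a wire into $Z_i$. Then $|V(S)|\le|S|$.

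**Theorem 1.** *The network of a formula of size at most $n/\tau^6$ uses at most $n/\tau^5$ triples and at most $n/\tau^5$ entities. Fix an output $l$. Each of the following holds with probability $1-o(1)$ over the initialization, for all orders and step sizes at once. The $o(1)$ term does not depend on the formula.*

1. *For every set $S$ of at most $k$ triples such that $V(S)$ satisfies no term of $l$,*
$$|\phi(w_{-S};d_l)|\le R^2\sigma\le n^{-1/2+o(1)}.$$
2. *Fix a set $V$ of at most $k$ variables that satisfies exactly one term of the formula, and suppose this term belongs to $l$. If $S$ is the set of switches of $V$, then*
$$|\phi(w_{-S};d_l)|\ge 2/\tau=n^{-o(1)}.$$

Part 1 includes $S=\emptyset$. So the sets in part 1 have absolute influence at most $2R^2\sigma$, and the set in part 2 has absolute influence at least $1/\tau$.

### 3.2 Time Overhead of Influence Estimation

We consider three tasks on an input $(\mathcal D,d)$.

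- **Search.** Return a set $S$ of at most $k$ triples, adjacent or not, with $|\Delta(S,d)|\ge n^{-0.49}\Lambda$.
- **Relative estimation.** Estimate $\Delta(S,d)$ for all candidates, with maximum error at most $(1-n^{-0.49})\Lambda$.
- **Additive estimation.** Do the same with maximum error at most $1/(3\tau)$.

An algorithm is any randomized word-RAM program. The training seed is part of its randomness, and all its work counts, including any work done during training. Randomized SETH states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\varepsilon)N})$.

> *Under randomized SETH, each task costs in the worst case as much as one retraining per candidate, up to a factor $n^{o(1)}$.*

**Theorem 2.** *Fix a training regime, $k\ge1$, $\nu\in(0,1]$, and $\delta>0$. Consider inputs with at most $n^\nu$ triples adjacent to $d$. Exhaustive retraining solves all three tasks with $n^{1+\nu k+o(1)}$ arithmetic operations. Under randomized SETH, no algorithm solves any one of them on all such inputs with probability $2/3$ in time $O(n^{1+\nu k-\delta})$.*

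For $k=\nu=1$, finding a single influential triple takes essentially quadratic time, although training takes almost linear time. The threshold in relative estimation is sharp: error $\Lambda$ is attained by answering zero, while error $0.999\Lambda$ already has the full cost.

### 3.3 Memory Overhead of Influence Estimation

**Definition 6.** A *record scheme* with $b$ bits has an encoder and a decoder. The encoder sees the data and the training seed, and attaches $b$ bits to each triple and each entity. The decoder sees $S$, $d$, the initialization, the records of the triples in $S$, and the records of the entities in $S$ and $d$. It returns an estimate $\hat\Delta$. Both may use unlimited time and shared random bits.

GR is such a scheme, with the trained embeddings and the accumulated updates as its records. Each record holds $O(h)$ numbers.

> *An accurate method that stores its information as GR does needs some records of polynomial length, even at rank one.*

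**Theorem 3.** *Fix a training regime, $k\ge1$, and $\varepsilon>0$. Suppose that for every dataset, test pair $d$, and candidate $S$, a record scheme achieves*
$$|\hat\Delta-\Delta(S,d)|\le\tfrac12|\Delta(S,d)|+n^{-\varepsilon}$$
*with probability at least $2/3$. Then $b\ge n^{k/(k+1)-o(1)}$.*

This bound is unconditional. It concerns the longest record, since the total memory needed to store the data and retrain is almost linear.

## 4 Related Work

The closest work is that of Lawrence et al. (2021), from which we take the explanation problem, the restriction to adjacent triples, and the comparison with stability. Their error bound assumes step sizes at most $c/t$, so our results do not contradict it. Other estimators use influence functions (Koh and Liang 2017; Pezeshkpour, Tian, and Singh 2019) or differentiate through SGD (Hara, Nitanda, and Maehara 2019). Gunn (2026) predicts the effect of a constant number of deletions to error $\varepsilon$ with overhead $\tilde O(\varepsilon^{-2})$, provided that the Taylor coefficients of the prediction, as a function of the data weights, decay quickly. By Theorem 2, under randomized SETH no such guarantee holds without an assumption, even for rank-one factorization.

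Earlier hardness results for data removal concern least squares in growing dimension (Moitra and Rohatgi 2023) and classifiers trained by SGD (Guo et al. 2024). They allow the removed set to be large. We know of no earlier tight time bound for a fixed number of removals in matrix factorization. Backurs, Indyk, and Schmidt (2017) derived quadratic lower bounds from SETH for several training problems. In our setting training is fast, and only its explanation is hard.

Gradient methods are known to simulate computation when the reduction chooses the order of the examples (Chatziafratis, Roughgarden, and Wang 2019) or the network and its initial weights (Abbe and Sandon 2020). We choose neither, and our simulation must also tolerate deletions and have overhead $n^{o(1)}$.

Several ingredients are borrowed. Sequential growth from a small initialization is a familiar effect (Saxe, McClelland, and Ganguli 2014; Li, Luo, and Lyu 2021). Computing NOR by letting early vertices exclude their neighbors underlies the P-completeness of greedy independent sets (Cook 1985). We use the orthogonal vectors reduction of Williams (2005) and isolation in the style of Valiant and Vazirani (1986). The counting step in Theorem 3 is of the kind used for distance labels (Gavoille et al. 2004).

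## 5 Conclusion

Gradient rollback is cheap and comes with a weak guarantee. For inner-product factorization with nearly constant step sizes, and under randomized SETH, a worst-case guarantee noticeably better than answering zero costs as much as exhaustive retraining. Independently of SETH, records of the size GR uses cannot guarantee polynomially small error.

The results are asymptotic, and we have not tried to reduce the large constant $C_0$. They leave room for GR to work well on natural data. They do not cover trained relation vectors, the softmax loss, or step sizes $c/t$. We also do not know whether the exponent in Theorem 3 is optimal.

## Appendix: Definitions, Lemmas, and Proofs

We write $x\preceq y$, or $y\succeq x$, if $x\le R^cy$ for an absolute constant $c$ that does not depend on $K$. Only finitely many such constants occur, and $K$ is chosen sufficiently large compared with them. Since $T_\lambda\ge R^K$, a factor $1/T_\lambda$ outweighs every factor hidden in this notation. Note that $h\le R$. Put $B_\lambda=5T_\lambda^2/\tau\le1/2$.

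### A.1 Dynamics of a Single Unit

In Sections A.1 and A.2 we assume that $\sum_Xm_X^2\le\tau^{-4}$ and that all step sizes lie in $[\alpha/R,\alpha]$. An *own step* of $X$ is a step on its own triple. All other steps are *foreign* to $X$.

**Lemma 2 (energy).** *Let $X$ have level $\lambda$, and remove any set of triples.*

1. *Foreign steps increase neither $|u|$ nor $|v|$.*
2. *At all times $\|X\|^2+\sum\eta z^2\le B_\lambda$. The sum runs over the past steps on wires at $X$, and $z$ is the score before the step.*
3. *If $\lambda\ge1$, then $\|X\|\le2m_X$ during the first $E_{\lambda-1}$ epochs.*

*Proof.* We use induction on time, for all units together, so all embeddings have norm at most 1 before the current step. A wire step with endpoints $x,a$ replaces $x$ by $(I-\eta aa^\top)x$. This decreases $|x|^2$ by $\eta z^2(2-\eta|a|^2)\ge\eta z^2$.

For an own step, put $M=\|X\|^2$, $z=\langle u,v\rangle$, $\rho=\rho_\lambda$, and $e=\rho-z$. Using $e^2\le2\rho^2+2z^2$ and $\eta M\le1$,

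$$
M'=M+4\eta ez+\eta^2e^2M\le M+4\eta\rho z-2\eta z^2+2\eta^2\rho^2M .
$$

Since $4\rho z-2z^2\le2\rho^2$, we get $M'\le M+4\alpha\rho^2$. Part 2 follows from $m_X^2+4\tau\rho^2\le B_\lambda$. Since $z\le M/2$, we also get $M'\le M\exp(2\alpha\rho)$. Part 3 follows from $\alpha\rho_\lambda E_{\lambda-1}\le2R^3T_\lambda^{-9}\le\ln2$. ∎

In particular, the residual of an own step satisfies $|e|\le\rho_\lambda+B_\lambda/2\le B_\lambda\le1/2$.

**Lemma 3 (damping).** *Let $\lambda\ge1$ and $g=\sqrt{\rho_{\lambda-1}}/T_\lambda$. Let two vectors $x,y$ evolve for at most $E$ epochs, of which the last may be incomplete. An epoch consists of the following operations in any order:*

- *maps $x\leftarrow(I-\eta aa^\top)x$ with $\eta\in[\alpha/R,\alpha]$ and $|a|\le1$, where $\sum|a|^2\le2R$ over the epoch;*
- *changes of $y$ that do not increase $|y|$;*
- *at most one map $(x,y)\leftarrow(x+\beta y,\,y+\beta x)$ with $|\beta|\le\alpha B_\lambda$;*
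- *additive perturbations of $x$ and $y$, whose norms sum to at most $\Xi$ over all epochs.*

*Suppose that each complete epoch contains a vector $a$ with $|\langle a,x^0\rangle|\ge g|x^0|$, where $x^0$ is the value of $x$ at the start of that epoch. Then at all times*

$$
|x|+|y|\le50G,\qquad G=|x_{\rm init}|+|y_{\rm init}|+\Xi .
$$

*Proof.* Consider a complete epoch. Apply only its maps $I-\eta aa^\top$ to $x^0$, and call the resulting trajectory $\hat x$. Let $D=\sum\eta\langle a,\hat x\rangle^2$. Then $|\hat x|^2$ decreases by at least $D$. By Cauchy–Schwarz, $\hat x$ stays within $\sqrt{2\alpha RD}$ of $x^0$. At the step given by the hypothesis,

$$
g|x^0|\le\sqrt{RD/\alpha}+\sqrt{2\alpha RD}\le3\sqrt{RD/\alpha}.
$$

So $\hat x$ ends with norm at most $(1-\alpha\mu)|x^0|$, where $\mu=g^2/(18R)$.

Let $x_j,y_j$ be the norms of the true vectors after $j$ epochs. Let $f_j$ be the total perturbation in the next epoch, and write $B=B_\lambda$. The maps $I-\eta aa^\top$ are linear contractions, so

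$$
x_{j+1}\le(1-\alpha\mu)x_j+\alpha By_j+2f_j,\qquad y_{j+1}\le y_j+\alpha Bx_j+2f_j .
$$

Put $\omega=B/\mu=90RT_\lambda^{-6}\le1$ and $\Phi_j=\omega x_j+y_j$. Then $\Phi_{j+1}\le(1+\alpha B\omega)\Phi_j+4f_j$. As $\tau B\omega=450RT_\lambda^{-4}\le1$, we obtain $y_j\le\Phi_j\le11G$. The first recurrence now gives $x_j\le x_0+11\omega G+2\Xi\le13G$. Within an epoch, $|x|+|y|\le2(x_j+y_j+\Xi)\le50G$. ∎

**Lemma 4 (growth).** *Let $X$ have level $\lambda$ and keep its own triple. Write $\rho=\rho_\lambda$ and let $\kappa\le R^{-3}$. Let $P_t$ be orthogonal projections that do not change at own steps. For a foreign step $t$ put*

$$
\xi_t=|P_{t+1}u_{t+1}-P_tu_t|+|P_{t+1}v_{t+1}-P_tv_t| .
$$

*Suppose that the following hold on an initial segment of the run.*

- *(a) $m_X\le\kappa\sqrt\rho$ and $|P_0(u_0+v_0)|\ge\max\{m_X/R,\exp(-R)\}$.*
- *(b) $\sum\xi_t/\|X_t\|\le\kappa$ over the first $E_\lambda$ epochs, and $\sum\xi_t\le\kappa\sqrt\rho$ overall.*
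- *(c) $|(I-P_t)u_t|+|(I-P_t)v_t|\le\kappa\sqrt\rho$.*

*Let $\theta$ be the normalization of $P_0(u_0+v_0)$. Then on that segment there are $c_t\in[0,3\sqrt\rho]$ with*

$$
|u_t-c_t\theta|+|v_t-c_t\theta|\le R^2\kappa\sqrt\rho ,
$$

*and $c_t\ge\sqrt\rho/(8R)$ from the end of epoch $E_\lambda$ on.*

*Proof.* Put $\pi=P(u+v)$ and $\chi=P(u-v)$. An own step multiplies $u+v$ and $\pi$ by $1+\eta e$. It multiplies $u-v$ and $\chi$ by $1-\eta e$. Both factors lie in $[1/2,3/2]$. A foreign step moves $\pi$ and $\chi$ by at most $\xi_t$ each. By (c),

$$
\big|\,4e-(4\rho-|\pi|^2+|\chi|^2)\,\big|\le\rho. \tag{3}
$$

*First phase.* This phase lasts until $\|X\|^2$ first reaches $\rho$. During it, own steps have $e\ge\rho/2$, so they do not decrease $|\pi|/\|X\|$. A foreign step does not increase $\|X\|$, so it decreases this ratio by at most $\xi_t/\|X_t\|$. Within the first $E_\lambda$ epochs the ratio therefore stays above $1/(2R)$, and $\sum\xi_t/|\pi_t|\le2R\kappa\le1/2$.

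If the phase lasted for $E_\lambda$ epochs, we would have

$$
|\pi|\ge\tfrac12\exp(-R)\Big(1+\frac{\alpha\rho}{2R}\Big)^{E_\lambda}\ge\tfrac12\exp(R^2/4-R)>1,
$$

contrary to Lemma 2. Unless the segment ends first, the phase thus ends earlier, with $|\pi|\ge\sqrt\rho/(2R)$. Own steps shrink $\chi$ during the phase, so $|\chi|\le3\kappa\sqrt\rho$ throughout it.

*Second phase.* An own step shrinks $\pi$ only if $e<0$. By (3) this requires $|\pi|^2>3\rho$, and the step then leaves $|\pi|\ge\sqrt\rho/2$. Hence at all later times

$$
|\pi|\ge\sqrt\rho/(2R)-\kappa\sqrt\rho\ge\sqrt\rho/(4R).
$$

Only foreign steps move $\pi/|\pi|$, each by at most $2\xi_t/|\pi_t|$. Over both phases it stays within $12R\kappa$ of $\theta$.

*Upper bounds.* Suppose that $|\chi|\le\sqrt\rho$ up to time $t$. By (3), an own step enlarges $\pi$ only if $|\pi|^2<6\rho$, and it then leaves $|\pi|\le4\sqrt\rho$. So $|\pi|\le5\sqrt\rho$ up to time $t+1$.

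The product $|\pi||\chi|$ starts at no more than $m_X^2\le\kappa\rho$. Own steps multiply it by $1-\eta^2e^2$, and a foreign step adds at most $6\sqrt\rho\,\xi_t$. It is therefore at most $7\kappa\rho$ at time $t+1$. In either phase we get $|\chi_{t+1}|\le28R\kappa\sqrt\rho\le\sqrt\rho$, so these bounds hold throughout by induction.

Take $c_t=|\pi_t|/2$. Since $Pu=(\pi+\chi)/2$ and $Pv=(\pi-\chi)/2$, the error in the statement is at most $(60R+28R+1)\kappa\sqrt\rho\le R^2\kappa\sqrt\rho$. ∎

### A.2 Proof of Lemma 1

Call a unit $Y$ *small* at a given time if $\|Y\|\le Rm_Y$. Suppose that all units in Off are small before time $t^*$. We prove (2), and then smallness of all units in Off, up to and including time $t^*$. The lemma follows by induction on $t^*$. All sums below stop at $t^*$.

A wire step with endpoints $x,a$ moves $x$ by at most $\alpha|a|^2|x|$. Hence, for any unit $X$, the steps on wires to small units satisfy

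$$
\sum\frac{\text{displacement of }X}{\|X_t\|}\le\tau R^2\sum_Ym_Y^2\le\tau^{-2}. \tag{4}
$$

We also have $m_X\le\tau^{-2}\le T_1^{-3}\sqrt{\rho_\lambda}$ for every level $\lambda$. Together with regularity, this gives condition (a) in both applications of Lemma 4 below.

**Step 1: anchors in On.** Take $P_t=I$. During the first $E_0$ epochs all neighbors are small by Lemma 2, so (4) gives the first part of (b). For the second part, (4) covers the neighbors in Off. By Lemma 2 and Cauchy–Schwarz, each of the at most $R$ other neighbors moves the anchor in total by at most

$$
\sqrt{B_1}\sum\eta|z|\le B_1\sqrt\tau=5T_1^{-3}\sqrt{\rho_0}.
$$

So Lemma 4 applies with $\kappa\preceq T_1^{-3}$, and (2) follows.

We need one more fact about such an anchor:

$$
\text{after epoch }E_0,\text{ the path of }v/|v|\text{ has length}\preceq T_1^{-3}. \tag{5}
$$

At these times $|v|\succeq\sqrt{\rho_0}$, so foreign steps contribute $\preceq T_1^{-3}$. An own step gives $v'=(1+\eta e)v+\eta e(u-v)$. As $|u-v|\preceq T_1^{-3}\sqrt{\rho_0}$, it contributes $\preceq\eta|e|T_1^{-3}$. It remains to show that $\sum\eta|e|\preceq1$.

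With $M=\|X\|^2$ and $z=\langle u,v\rangle$, an own step changes the residual to

$$
e'=e(1-\eta M-\eta^2ez).
$$

Here $|\eta^2ez|\le\eta M/2$ and $\eta M\le1/2$. Hence $|e'|\le(1-\eta M/2)|e|$, that is, $\eta|e|\le2(|e|-|e'|)/M$. We have $M\succeq\rho_0$ and $|e|\preceq\rho_0$. Foreign steps change $e$ by $\preceq\sqrt{\rho_0}\sum\xi_t\preceq\rho_0$ in total. Telescoping gives $\sum\eta|e|\preceq1$, which proves (5).

**Step 2: other units in On.** Let $X$ have level $\lambda\ge1$. If its frame is empty, all its neighbors are in Off. Lemma 4 then applies with $P_t=I$ by (4).

Otherwise, put $P_t=\bar P_X$ during the first $E_0$ epochs. Afterwards, let $P_t$ project onto the orthogonal complement of the *current* columns of the frame. We make the change at an idle foreign step inserted at the end of epoch $E_0$.

By Step 1, the normalized frame columns are from then on within $\preceq T_1^{-3}$ of the directions of their units. Their least singular value is thus at least $1/(2R)$. If two matrices $F,F'$ have this property, the projections $\Pi,\Pi'$ onto their column spaces satisfy $\|\Pi-\Pi'\|\le4R\|F-F'\|$. This follows from

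$$
\Pi-\Pi'=(I-\Pi')\Pi-\Pi'(I-\Pi),\qquad (I-\Pi')\Pi=(I-\Pi')(F-F')F^{+},
$$

and the same identity with the two matrices exchanged. By (5), and including the idle step,

$$
\sum_t\|P_{t+1}-P_t\|\preceq T_1^{-3}. \tag{6}
$$

*Condition (b).* For a foreign step,

$$
\xi_t\le2\|P_{t+1}-P_t\|\,\|X_t\|+|P_t(u_{t+1}-u_t)|+|P_t(v_{t+1}-v_t)| .
$$

The first term is controlled by (6). Wires outside the frame are controlled by (4). After epoch $E_0$, a frame wire moves $u$ along a current frame column, which $P_t$ annihilates. Before that, a frame wire with column $a$ contributes at most

$$
\alpha|a|\,|\bar P_Xa|\,|u|\preceq\alpha\rho_0T_1^{-3}\|X_t\|,
$$

because Lemma 4 controls the anchor at all times. There are at most $hE_0$ such steps, and $\alpha\rho_0E_0\le2R^3$. Altogether,

$$
\sum\xi_t/\|X_t\|\preceq T_1^{-3},\qquad \sum\xi_t\preceq T_1^{-3}\sqrt{B_\lambda}\preceq T_1^{-2}\sqrt{\rho_\lambda}.
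$$

*Condition (c).* During the first $E_0$ epochs we have $\|X\|\le2m_X$. From then on, apply Lemma 3 to $x=(I-P_t)u$ and $y=(I-P_t)v$. A frame wire with column $a$ acts on $x$ as $I-\eta aa^\top$, since $a$ lies in the range of $I-P_t$. An own step has $\beta=\eta e$. We treat all other wires and all changes of $P_t$ as perturbations. By (4) and (6), $\Xi\preceq T_1^{-3}\sqrt{B_\lambda}$.

At the start of an epoch, $x^0$ lies in the span of the frame columns. One normalized column therefore has absolute inner product at least $|x^0|/(2R\sqrt h)$ with it. By (5), this column still satisfies $|\langle a,x^0\rangle|\succeq\sqrt{\rho_0}|x^0|$ when its wire is visited. So Lemma 3 applies and gives $|x|+|y|\preceq T_1^{-2}\sqrt{\rho_\lambda}$.

Lemma 4 now applies with $\kappa\preceq T_1^{-2}$, and (2) follows.

**Step 3: units in Off.** A unit without its own triple never grows. Any other $X\in\mathrm{Off}$ has level $\lambda\ge1$, and $\|X\|\le2m_X$ during the first $E_{\lambda-1}$ epochs. From then on, apply Lemma 3 to $(x,y)=(u,v)$ with $\Xi=0$.

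The columns wired to $X$ satisfy $\sum|a|^2\le R+R^2\tau^{-4}\le2R$ in each epoch. They include the columns of a basis in On. The units of this basis have levels below $\lambda$, so they already satisfy (2). For every $x^0$, one of their directions has absolute inner product at least $|x^0|/(R\sqrt h)$ with $x^0$. By (2), its column satisfies $|\langle a,x^0\rangle|\succeq\sqrt{\rho_{\lambda-1}}|x^0|$. Lemma 3 gives $\|X\|\le150m_X\le Rm_X$. This completes the induction. ∎

### A.3 Proof of Theorem 1

The numbers of triples and entities are $O_k(h^3)$ times the size of the formula, hence at most $n/\tau^5$. The remaining entities are unused.

**A good initialization.** We require the following events.

- $\sum_Xm_X^2\le\tau^{-4}$, $\ m_{Y_l}\le R\sigma$, and $|\langle\theta_{Y_l},\theta_{A_h}\rangle|\ge1/R$.
- All anchors, all units of level 2, all units of blocker $l$, and $Y_l$ are regular.
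- The main anchors form a basis. So does each bundle of level 2 and each bundle of blocker $l$.
- Each private frame in guard $j$ forms a basis together with $A_j$.

For part 2, let $Q$ be the satisfied term. We require in addition the following events.

- The selectors $Z_i$ with $i\in V$ and the units of the cell of $Q$ are regular.
- Each bundle of the cell of $Q$ is a basis.
- Each private frame forms a basis together with each $Z_i$, $i\in V$.

The first two inequalities fail with probability at most $2h/\tau$ and $2h/R^2$, by Markov's inequality.

For the rest, recall that a uniform unit vector $\theta\in\mathbb R^h$ satisfies $\Pr(|\langle\theta,a\rangle|\le t)=O(t\sqrt h)$ for every fixed unit vector $a$. By rotation invariance, every set required to be a basis has $h$ independent uniform directions. Their least singular value is at least $h^{-1/2}$ times the least distance from one of them to the span of the others. So such a set fails with probability $O(h^2/R)$. The same bound covers the conditioning of a frame.

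For the inequality defining regularity, take a unit vector $a$ in the range of $\bar P_X$ that depends only on the frame. The event $|\langle u_0+v_0,a\rangle|<m_X/R$ has probability $O(\sqrt h/R)$, by the same fact in $\mathbb R^{2h}$. The event $|\langle u_0+v_0,a\rangle|<\exp(-R)$ has probability at most $\exp(-R)/\sigma\le1/R$.

There are $O_k(h^3\log^3n)$ events. Their total failure probability is $O_k(h^5\log^3n/R)=o(1)$. From now on we assume that they all hold.

**Part 1.** Call a bundle *intact* if no triple of $S$ contains an entity of the bundle or of its private anchors. A triple meets at most one bundle of a given cell in this way. Since $|S|\le k$, every cell has an intact bundle.

Suppose first that $S$ contains the own triple of a main anchor $A_j$. Let On consist of an intact bundle of guard $j$ and its private anchors. Let Off consist of $A_j$ and all output units. The neighbors of a guard unit are its frame, $A_j$, and the output units. Each output unit receives wires from the chosen bundle, and from at most $R$ units in all. So this is a certificate.

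Otherwise, define the two sets as follows.

- On consists of the main anchors, an intact bundle with its private anchors for each clause not hit by $V(S)$, and an intact bundle of blocker $l$.
- Off consists of the selectors $Z_i$ with $i\notin V(S)$, the cells of all terms not satisfied by $V(S)$, and $Y_l$.

Each unit in Off receives at most $R$ wires, including the wires from a basis in On. For a selector this basis is the set of main anchors. For a term unit it is the chosen bundle of a clause that is not hit. For $Y_l$ it is the chosen blocker bundle.

A main anchor has at most $k+(k+1)h\le R$ neighbors outside Off, and a private anchor has only one neighbor. If a clause is not hit, then its selectors and all terms containing it are in Off. The neighbors of blocker $l$ are $Y_l$ and the terms of $l$, which are in Off by assumption. So this is again a certificate.

In both cases $Y_l\in\mathrm{Off}$. Lemmas 1 and 2 give

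$$
|\phi(w_{-S};d_l)|\le\|Y_l\|\,\|A_h\|\le Rm_{Y_l}\le R^2\sigma .
$$

**Part 2.** Define the two sets as follows.

- On consists of all anchors, the selectors $Z_i$ with $i\in V$, the cells of the clauses not hit by $V$, the cell of $Q$, and $Y_l$.
- Off consists of all other selectors, clause cells, and term cells, together with all guards and the blockers of the outputs that contain $Q$.

Every unit in Off receives wires from a basis in On:

| Unit in Off | Basis |
|---|---|
| selector | the main anchors |
| unit of a hit clause $J$ | its frame and one $Z_i$ with $i\in V\cap J$ |
| unit of guard $j$ | its frame and $A_j$ |
| unit of a term other than $Q$ | a bundle of one of its clauses that is not hit |
| unit of a blocker | a bundle of $Q$ |

Each of them also receives wires from at most $R$ units outside Off. For blockers this uses that $Q$ is the only satisfied term.

Now consider On. Anchors have at most $k$ neighbors outside Off. A selector in On has lost its switch, and all clauses containing it are hit. A clause that is not hit has its selectors and terms in Off. The clauses and blockers adjacent to $Q$ are in Off, and so are all neighbors of $Y_l$. Hence we have a certificate.

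Apply (2) to $Y_l$ and $A_h$ at the end of training, with coefficients $c$ and $c'$. This gives

$$
\phi(w_{-S};d_l)=cc'\langle\theta_{Y_l},\theta_{A_h}\rangle+O\big(\sqrt{\rho_0\rho_5}/T_1\big),\qquad cc'\ge\frac{\sqrt{\rho_0\rho_5}}{64R^2}. \tag{7}
$$

The absolute value of the score is therefore $\succeq\sqrt{\rho_0\rho_5}\ge T_1^5/\tau$. In particular it is at least $2/\tau$. ∎

### A.4 Proof of Theorem 2

There are $O(n^{\nu k})$ candidates, and one training run costs $O(nhE)=n^{1+o(1)}$ operations. This gives the upper bound.

For the lower bound we use the *$(k+1)$-orthogonal vectors* problem. Its input consists of lists $U_1,\dots,U_k,W$, each of $L$ binary vectors of a common dimension at most $\log^2L$. It asks whether one can choose a vector from each list so that every coordinate is zero in at least one chosen vector. Under randomized SETH it has no bounded-error algorithm with running time $O(L^{k+1-\delta'})$, for any $\delta'>0$. This is the standard consequence of the reduction of Williams (2005), with the variables split into $k+1$ groups, and the sparsification lemma of Impagliazzo, Paturi, and Zane (2001).

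Suppose that one of the three tasks can be solved in time $O(n^{1+\nu k-\delta})$. We may assume $\delta<\nu k$. Put $\varepsilon=\delta/(2k+2)$ and $n=2\lceil L^{1+\varepsilon}\rceil$.

**Subinstances.** Split each $U_p$ into $O(L^{1-\nu})$ blocks of at most $\lceil L^\nu\rceil$ vectors. For each choice of blocks $U_1',\dots,U_k'$ and each $j=0,\dots,\lceil\log_2L\rceil$, draw $\lceil\log L\rceil$ sublists $W'$. Each sublist keeps every member of $W$ independently with probability $2^{-j}$.

For each such subinstance we build a formula with one output.

- The variables are the members of the $k$ blocks.
- There is a clause for each block, containing its members. There is also a clause $J_t$ for each coordinate $t$, containing the variables that vanish at $t$.
- Each $x\in W'$ gives a term, consisting of the $k$ block clauses and all $J_t$ with $x_t=1$.
- The output contains all terms.

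A set of at most $k$ variables satisfies the term of $x$ exactly when it has one vector from each block and forms a solution with $x$. The formula has size $O_k(L\log^2L)\le n/\tau^6$. In its network, at most $k\lceil L^\nu\rceil+R\le n^\nu$ triples are adjacent to the test pair.

If the original instance has no solution, Theorem 1 shows that each subinstance has $\Lambda\le2R^2\sigma$ with probability $1-o(1)$.

If there is a solution, fix its first $k$ vectors, and let $q\ge1$ members of $W$ complete them. For $j=\lceil\log_2q\rceil$, exactly one of these members survives with probability

$$
q2^{-j}(1-2^{-j})^{q-1}\ge1/6.
$$

So with probability $1-o(1)$ some subinstance is *isolated*, meaning that part 2 of Theorem 1 applies to it. An isolated subinstance has $\Lambda\ge1/\tau$ with probability $1-o(1)$.

**Decision.** Run the algorithm $\Theta(\log^2L)$ times on each subinstance, with fresh seeds.

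*Search.* Accept if some returned $S$ has a set $V(S)$ that satisfies a term. This can be checked in almost linear time, and it never accepts wrongly. On an isolated subinstance, a successful run returns a set with

$$
|\Delta(S,d)|\ge n^{-0.49}/\tau>2R^2\sigma.
$$

By part 1 of Theorem 1, the set $V(S)$ then satisfies a term. So each run there accepts with probability at least $2/3-o(1)$.

*Relative estimation.* Let a run vote yes if some estimate exceeds $n^{-0.495}$ in absolute value. Without a solution, correct estimates are at most $2\Lambda\le n^{-1/2+o(1)}$ in absolute value. On an isolated subinstance, the estimate for a maximizing candidate is at least $n^{-0.49}\Lambda\ge n^{-0.49-o(1)}$ in absolute value.

*Additive estimation.* Vote in the same way with threshold $1/(2\tau)$. The two corresponding bounds are $1/(3\tau)+2R^2\sigma$ and $2/(3\tau)$.

For the two estimation tasks, accept if some subinstance has a majority of yes votes. In the cases considered, each vote is correct with probability at least $2/3-o(1)$. Chernoff's inequality and a union bound show that the decision is correct with probability $1-o(1)$.

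The total running time is

$$
L^{k(1-\nu)+o(1)}\,n^{1+\nu k-\delta}\le L^{k+1-\delta/2+o(1)},
$$

which contradicts randomized SETH. ∎

The search bound also holds when $|\Delta|$ is replaced throughout by $\Delta$, or by $-\Delta$, as in the signed objectives of Lawrence et al. By (7), the influence of the isolated set has the desired sign with probability $1/2-o(1)$. Each run then accepts with probability at least $1/6-o(1)$, which suffices because answers are checked.

### A.5 Proof of Theorem 3

Let $L$ be a power of two. Let $M$ be a uniformly random array of bits indexed by $(\mathbf i,l)\in[L]^k\times[L]$. We encode $M$ in a formula with variables $[k]\times[L]$.

- For each $p\in[k]$, each of the $\log_2L$ bit positions, and each bit value, there is a clause. It contains the variables $(p,i)$ such that $i-1$ has that value in that position.
- For $\mathbf i\in[L]^k$ put $V_{\mathbf i}=\{(p,i_p):p\in[k]\}$. The term $Q_{\mathbf i}$ consists of all clauses that $V_{\mathbf i}$ hits.
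- Output $l$ contains the terms $Q_{\mathbf i}$ with $M_{\mathbf i,l}=1$.

The set $V_{\mathbf i}$ satisfies $Q_{\mathbf i}$ and no other term. The formula has size $O_k(L^{k+1})$, so Theorem 1 applies with some $L=n^{1/(k+1)-o(1)}$. We name the entities independently of $M$.

Let $S_{\mathbf i}$ be the set of switches of $V_{\mathbf i}$. It is a candidate for every $d_l$. By Theorem 1, with probability $1-o(1)$, the value $|\Delta(S_{\mathbf i},d_l)|$ is at least $1/\tau$ if $M_{\mathbf i,l}=1$, and at most $2R^2\sigma$ otherwise. Since $\tau=n^{o(1)}$, comparing $|\hat\Delta|$ with $1/(4\tau)$ recovers $M_{\mathbf i,l}$ with probability at least $0.6$.

These queries together read only the records of $kL$ switches, $kL$ selector rows, $L$ output rows, and one column. That is at most $(2k+2)Lb$ bits. Everything else the decoder sees is independent of $M$. The bits of $M$ are independent, so Fano's inequality applied to each of them gives

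$$
(2k+2)Lb\ge\big(1-H_2(0.4)\big)L^{k+1},
$$

where $H_2$ is the binary entropy. Hence $b=\Omega_k(L^k)=n^{k/(k+1)-o(1)}$. ∎
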